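# A Short Constructive Proof of the Convex Hull Theorem for the Mixed 0-1 Knapsack Set with a GUB Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the mixed 0-1 knapsack set with $m$ bounded continuous variables and $n$ binary variables, all lying in one generalized upper bound (GUB) constraint. Chen and Dai proved that its convex hull is described by the initial constraints and the coefficient strengthening (CS) inequalities. We give a short proof of their theorem by induction on $m$. The induction step consists of one use of the intermediate value theorem and one identity for the minimum of two numbers. The proof needs no polyhedral theory, duality, or network flows, and it explicitly writes each point satisfying the inequalities as a convex combination of $n+1$ feasible points. We also rederive their separation theorem by exchanging two minima. When the coefficients of the binary variables are sorted, separation takes $\mathcal{O}(n+m\log(n+1))$ arithmetic operations.

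**Keywords:** Coefficient strengthening · Convex hull · GUB constraint · Mixed 0-1 knapsack polytope · Separation algorithm

## 1 Introduction

Let $N=\{1,\dots,n\}$ and $M=\{1,\dots,m\}$, and fix numbers $a_i>0$ for $i\in N$, $u_j>0$ for $j\in M$, and $b\ge 0$. We study the set

$$X=\Big\{(x,y)\in\{0,1\}^n\times\mathbb{R}^m_+ \,:\, \sum_{j\in M}y_j\le b+\sum_{i\in N}a_ix_i,\ \ \sum_{i\in N}x_i\le 1,\ \ y\le u\Big\}.$$

In network design, $X$ models one edge shared by $m$ commodities. The edge has capacity $b$, which may be raised to $b+a_i$ by buying a single module $i$.

For equally spaced capacities, $X$ is a binary reformulation of the splittable flow arc set. Magnanti et al. [10] described the convex hull of that set when $b=0$, and Atamtürk and Rajan [1] solved its separation problem. Chen and Dai [3] treated arbitrary capacities. They introduced the coefficient strengthening (CS) inequalities and showed that these complete the description of $\mathrm{conv}(X)$. Their proof follows the method of Lovász [9], which rests on the facet description of a full-dimensional polytope. For every nonzero objective, it finds a listed inequality that is tight at all optimal solutions, using a case analysis on the signs of the objective and a perturbation argument.

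The theorem can also be deduced from Gale's supply-demand theorem [7] or from the description of a sum of polymatroids [6]. Either result implies Lemma 1 below, so that lemma is not new as a statement. These deductions, however, leave the work to the max-flow min-cut theorem, or to the greedy algorithm and duality.

We give a direct proof that needs none of this theory. We take a point satisfying the inequalities and distribute one commodity among the $n+1$ possible capacities, letting it use only the capacity above a common level $t$. The remaining commodities then satisfy inequalities of the same form, and induction finishes the proof. No objective function, face, or dimension count appears. Unlike the proof in [3], the argument also produces the convex combination.

The induction step adapts a known idea. It is a continuous version of the greedy construction associated with the Gale-Ryser theorem [7,11], which fills a column of a 0-1 matrix from the rows with the largest remaining sums. Similar steps occur in the preemptive scheduling algorithms of Gonzalez and Sahni [8] and of Ebenlendr and Sgall [5]. The closest analogue we know is the shadow of an atom, due to Beiglböck and Juillet [2, Example 4.7 and Lemma 4.12], where an interval of prescribed mass and mean is removed from a measure. Our contribution is to apply this idea to $X$ and to reduce its verification to the single identity (5). No result from these papers is used in the proofs.

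Section 2 proves the convex hull theorem, and Section 3 treats separation. The facet conditions in [3,4] are not needed and are not revisited.

**Assumptions and notations.** As in [3], the modules are indexed so that $a_1\le\dots\le a_n$, and $X_{\mathrm L}$ is obtained from $X$ by replacing $\{0,1\}^n$ with $[0,1]^n$. The further assumptions of [3], that the data are rational and that $a_n\le \sum_{j\in M}u_j-b$, are not required. For $S\subseteq M$ and $w\in\mathbb{R}^m$, we write $w(S)=\sum_{j\in S}w_j$ and $b_S=u(S)-b$. Buying no module is treated as option $0$, so we put

$$a_0=0,\qquad x_0=1-\sum_{i\in N}x_i,\qquad c_i=b+a_i\quad(i=0,\dots,n).$$

Finally, $e^1,\dots,e^n$ are the unit vectors of $\mathbb{R}^n$, and $e^0=0$.

## 2 Polyhedral description

We begin by putting the CS inequalities in a form suited to induction. For $S\subseteq M$ with $b_S>0$, the CS inequality of [3] is

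$$y(S)\le b+\sum_{i=1}^n\min\{a_i,b_S\}\,x_i. \tag{1}$$

For an arbitrary $S\subseteq M$, consider the inequality

$$y(S)\le\sum_{i=0}^n x_i\min\{c_i,u(S)\}. \tag{2}$$

Its right-hand side equals $b+\sum_{i=0}^n x_i\min\{a_i,b_S\}$. This is the right-hand side of (1) if $b_S>0$. It reduces to $u(S)$ if $b_S\le0$, and to $b+\sum_{i\in N}a_ix_i$ if $b_S\ge a_n$. Hence we have the following.

**Observation 1.** *If $b_S>0$, then (2) is the CS inequality (1). If $b_S\le 0$ or $b_S\ge a_n$, then (2) holds on $X_{\mathrm L}$.*

The next lemma is the core of the proof. It allows arbitrary capacities $c_i$, because they change during the induction.

**Lemma 1.** *Let $x_0,\dots,x_n$ and $c_0,\dots,c_n$ be nonnegative numbers, and let $y\in\mathbb{R}^m_+$ satisfy (2) for all $S\subseteq M$. Then there are vectors $y^0,\dots,y^n\in\mathbb{R}^m$ such that*

$$y=\sum_{i=0}^n x_iy^i,\qquad 0\le y^i\le u,\qquad y^i(M)\le c_i\quad(i=0,\dots,n). \tag{3}$$

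*Proof.* We use induction on $m$, the case $m=0$ being trivial. For a level $t\ge0$, define

$$(y^i_m,\ c'_i)=\begin{cases}(0,\ c_i)&\text{if } c_i\le t,\\ (c_i-t,\ t)&\text{if } t\le c_i\le t+u_m,\\ (u_m,\ c_i-u_m)&\text{if } t+u_m\le c_i.\end{cases} \tag{4}$$

Thus $0\le y^i_m\le u_m$, and $c'_i=c_i-y^i_m\ge0$ is the capacity left over. The sum $\sum_i x_iy^i_m$ is continuous in $t$ and vanishes for large $t$. At $t=0$ it equals $\sum_i x_i\min\{c_i,u_m\}$, which is at least $y_m$ by (2) for $S=\{m\}$. We may therefore fix $t\ge 0$ with $\sum_i x_iy^i_m=y_m$.

For every $i$ and every $s\ge 0$,

$$\min\{c'_i,s\}=\begin{cases}\min\{c_i,s\}&\text{if } s\le t,\\ \min\{c_i,s+u_m\}-y^i_m&\text{if } s>t.\end{cases} \tag{5}$$

Indeed, for $s\le t$, we have $c'_i=c_i$ in the first case of (4), and both sides equal $s$ in the other two. For $s>t$, both sides equal $c'_i$ in the first two cases and $\min\{c_i-u_m,s\}$ in the third.

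Now let $S\subseteq M\setminus\{m\}$. Put $s=u(S)$ in (5), multiply by $x_i$, and sum over $i$. Applying (2) to $S$ or to $S\cup\{m\}$, respectively, gives

$$\sum_{i=0}^n x_i\min\{c'_i,u(S)\}\ \ge\ \begin{cases}y(S)&\text{if } u(S)\le t,\\ y(S\cup\{m\})-y_m=y(S)&\text{if } u(S)>t.\end{cases}$$

So the induction hypothesis applies to $(y_1,\dots,y_{m-1})$ with the capacities $c'_i$. Appending $y^i_m$ to the $i$-th vector it provides, for each $i$, yields (3). $\square$

The convex hull theorem follows at once.

**Theorem 1** (Chen and Dai [3]). *Every CS inequality is valid for $X$, and*

$$\mathrm{conv}(X)=\big\{(x,y)\in X_{\mathrm L}\,:\,(1)\text{ holds for all } S\subseteq M \text{ with } 0<b_S<a_n\big\}.$$

*Proof.* The points of $X$ are exactly the pairs $(e^i,y)$ with $0\le i\le n$, $0\le y\le u$, and $y(M)\le c_i$. At such a point, (2) reads $y(S)\le\min\{c_i,u(S)\}$, which is true. This proves validity and the inclusion $\subseteq$.

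Conversely, a point $(x,y)$ of the right-hand side satisfies (2) for all $S\subseteq M$ by Observation 1. Lemma 1 gives points $(e^i,y^i)\in X$ with $(x,y)=\sum_{i=0}^n x_i\,(e^i,y^i)$, and this is a convex combination. $\square$

*Remark 1.* The convex combination can be computed in $\mathcal{O}(mn)$ arithmetic operations. The map $c_i\mapsto c'_i$ in (4) is nondecreasing, so the capacities stay sorted. The sum $\sum_i x_iy^i_m$ is piecewise linear in $t$, and its slope changes by $-x_i$ at $c_i-u_m$ and by $+x_i$ at $c_i$. Merging and scanning these two sorted lists of breakpoints finds $t$ in $\mathcal{O}(n)$ operations per commodity.

## 3 Separation problem

Form (2) also shortens the analysis of separation. Membership in $X_{\mathrm L}$ can be tested in $\mathcal{O}(n+m)$ operations, so let $(\bar x,\bar y)\in X_{\mathrm L}$ be given. We seek a set $S\subseteq M$ minimizing the slack

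$$g(S)=\sum_{i=0}^n\bar x_i\min\{c_i,u(S)\}-\bar y(S).$$

If the minimum is nonnegative, then $(\bar x,\bar y)\in\mathrm{conv}(X)$ by Theorem 1. Otherwise, every minimizer has $0<b_S<a_n$ by Observation 1 and gives a most violated CS inequality.

For $k=0,\dots,n+1$, put

$$\alpha_k=\sum_{i=0}^{k-1}c_i\bar x_i,\qquad \beta_k=\sum_{i=k}^{n}\bar x_i,\qquad g_k(S)=\alpha_k+\sum_{j\in S}(\beta_ku_j-\bar y_j).$$

The value $g_k(S)$ arises from $g(S)$ by replacing $\min\{c_i,u(S)\}$ with $c_i$ for $i<k$ and with $u(S)$ for $i\ge k$. Hence $g(S)\le g_k(S)$. Since $c_0\le\dots\le c_n$, equality holds for some $k$.

The function $g_k$ is minimized by collecting its negative terms, that is, by

$$T_k=\{j\in M\,:\,\bar y_j/u_j>\beta_k\}.$$

For $k\in N$, these are the candidate sets of [3]. Exchanging the two minima gives

$$\min_{S\subseteq M}g(S)=\min_k\,\min_{S\subseteq M}g_k(S)=\min_k g_k(T_k). \tag{6}$$

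If $k$ attains the last minimum, then $T_k$ minimizes $g$, because $g(T_k)\le g_k(T_k)$.

**Theorem 2.** *Let $a_1\le\dots\le a_n$ be given in sorted order. For $(\bar x,\bar y)\in X_{\mathrm L}$, one can find a most violated CS inequality, or conclude that $(\bar x,\bar y)\in\mathrm{conv}(X)$, in $\mathcal{O}(n+m\log(n+1))$ arithmetic operations and comparisons.*

*Proof.* All $\alpha_k$ and $\beta_k$ are obtained by running sums in $\mathcal{O}(n)$ operations. Since $\beta_0\ge\dots\ge\beta_{n+1}$, the sets $T_k$ increase with $k$, as noted in [3]. For each $j\in M$, binary search finds the first $k$ with $j\in T_k$, if there is one, in $\mathcal{O}(\log(n+1))$ operations. After grouping the commodities by this index, running sums give all $u(T_k)$ and $\bar y(T_k)$, and hence all $g_k(T_k)$, in $\mathcal{O}(n+m)$ operations. Now apply (6). $\square$

Theorem 2 implies the bound $\mathcal{O}(\min\{n(m+n),\,n+m\log m\})$ of [3, Theorem 2], since $m\ln(n+1)\le mn$ and $m\ln(n+1)\le m\ln(m+n)\le m\ln m+n$.
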